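\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathsf E}}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathfrak R}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\LB}{\mathsf{LB}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Hardest Hypothesis Classes in the Agnostic\\ Probably-Approximately-Correct (PAC) Model}
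\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Pinelis showed that the minimax expected excess risk (EER) of the easiest hypothesis class of Vapnik--Chervonenkis dimension $d$ is asymptotic to $0.16997\ldots/\sqrt\nu$, where $\nu=m/d$ and $m$ is the sample size. They left open the constant for the hardest class. We raise the lower bound on that constant to $\sqrt{32/27}=1.0886\dots$ as $d,\nu\to\infty$. The new bound holds with probability tending to $1$, also for randomized and improper algorithms. It is within a factor $1.63$ of the truth: we prove that every empirical risk minimizer has EER at most $(1.7671+o(1))/\sqrt\nu$, and at most $2.25/\sqrt\nu$ for all $m$ and $d$. When the best error in the class is at most $\tau$, our lower and upper bounds for proper algorithms meet as $\tau\downarrow0$ and give the exact asymptotics $\sqrt{2\tau\ln(1/\tau)/\nu}$. The tools are random trees of partial classifiers and a martingale form of chaining that uses no covering numbers.
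\end{abstract}

\section{Introduction}

The agnostic PAC model asks how closely one can match the best classifier in a given class, using a sample from a distribution about which nothing is assumed. The order of magnitude of the answer has long been known \cite{VC,Tal,Hau}. This paper is about the constant factor.

Let $\X$ be a finite set, $\Y:=\{-1,1\}$, and $[n]:=\{1,\dots,n\}$. A \emph{hypothesis class} is a nonempty set $\HH\subseteq\Y^\X$. It \emph{shatters} $S\subseteq\X$ if every map $S\to\Y$ extends to a member of $\HH$. Its \emph{VC dimension} $\VC(\HH)$ is the largest size of a shattered set. The same terms apply to families of sets. For a distribution $D$ on $\X\times\Y$ and $h\in\Y^\X$, the error and the \emph{excess risk} are
\[
\err(h,D):=D\{(x,y)\colon h(x)\ne y\},\qquad \Delta(h,D):=\err(h,D)-\err_{\min}(D),
\]
where $\err_{\min}(D):=\min_{h\in\HH}\err(h,D)$.

A \emph{learning algorithm} is a map $L\colon(\X\times\Y)^m\to\HH$, applied to a sample $Z_m^D$ of $m$ independent draws from $D$. It is an \emph{empirical risk minimizer} if it always returns a member of $\HH$ with the fewest errors on the sample. A \emph{generalized} learning algorithm may use independent randomness and may be improper, that is, return any element of $\Y^\X$. The \emph{expected excess risk} (EER) is
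\[
\RR_m(L,D):=\E\Delta(L(Z_m^D),D).
\]
For natural $m$ and $d$ put $\nu:=m/d$. Following Kontorovich and Pinelis \cite{KP}, let
\begin{equation}\label{eq:c}
c^\LB_{m,d}:=\sqrt\nu\,\inf_{\X,\HH}\inf_L\sup_D\RR_m(L,D),\qquad
c^\UB_{m,d}:=\sqrt\nu\,\sup_{\X,\HH}\inf_L\sup_D\RR_m(L,D),
\end{equation}
where $\HH$ ranges over classes of VC dimension $d$, and let $c^\UB:=\sup_{m,d}c^\UB_{m,d}$. Thus $c^\LB_{m,d}$ describes the easiest class of dimension $d$. The constant $c^\UB_{m,d}$ describes the hardest one, and so it is the best possible constant in a risk guarantee stated in terms of $m$ and $d$.

Improving on the constant $0.125$ of Audibert \cite{Aud}, the paper \cite{KP} gives an exact expression for the minimax EER of the class $\Y^{[d]}$ and deduces the following.

\begin{thA}[\cite{KP}]
As $\nu\to\infty$, one has $c^\UB_{m,d}\ge c^\LB_{m,d}\to c_\infty=0.16997\dots$.
\end{thA}

This cannot be improved for $c^\LB_{m,d}$. Hence a better lower bound on $c^\UB_{m,d}$ must use more than distributions on a shattered set. The calculation of $c^\UB$ is left open in \cite{KP}, and we have found no later improvement of the lower bound in the literature.

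The known upper bounds come from Dudley's entropy integral. A recent explicit version is the following.

\begin{thB}[\cite{MQZ}, after \cite{DL}]
If $\F\subseteq\{-1,1\}^n$ has VC dimension at most $d$ and $\sigma_1,\dots,\sigma_n$ are independent uniform signs, then $\E\max_{f\in\F}\sum_i\sigma_if_i\le60\sqrt{dn}$.
\end{thB}

By symmetrization, this gives $c^\UB\le60$. The smallest comparable constant that we have found is $16$, obtained in \cite{DKY} for the leave-one-out excess error of an improper algorithm. Even that is more than $90$ times $c_\infty$.

Section~\ref{results} states and discusses our results, and Section~\ref{proofs} proves them. The proofs of two lemmas are postponed to Appendices~\ref{app:tree} and~\ref{app:chain}.

\section{Results: statements and discussion}\label{results}

Define
\begin{align*}
c_*&:=\sqrt{32/27}=1.08866\dots,\\
c^*&:=\frac{\sqrt7}4+\Big(2+\frac1{2\ln2}\Big)\Big(\sqrt8\,\ln(3+\sqrt8)-\sqrt7\,\ln(3+\sqrt7)\Big)=1.76701\dots.
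\end{align*}
The notation $d,\nu\to\infty$ means $\min(d,\nu)\to\infty$, with no restriction on the relative rates. Our main result is

\begin{theorem}\label{th:main}
One has
\[
c_*\le\liminf_{d,\nu\to\infty}c^\UB_{m,d}\le\limsup_{d,\nu\to\infty}c^\UB_{m,d}\le c^*
\qquad\text{and}\qquad c_*\le c^\UB\le\frac94.
\]
\end{theorem}

Here $c_*/c_\infty>6.4$ and $c^*/c_*<1.63$. In particular, the VC dimension does not determine the first-order asymptotics of the minimax EER. We do not find the exact value of $c^\UB$, and we do not prove that $c^\UB_{m,d}$ has a limit.

Theorem~\ref{th:main} follows from the next two theorems.

\begin{theorem}\label{th:low}
For each $c\in(0,c_*)$ there is a real $\nu_0$ with the following property. For each $\delta\in(0,1)$ and all large enough $d$, there is a class $\HH$ of VC dimension $d$ such that, for every $m\ge\nu_0d$ and every generalized learning algorithm $L$, some distribution $D$ satisfies
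\[
\P\Big(\Delta(L(Z_m^D),D)>\frac c{\sqrt\nu}\Big)\ge1-\delta.
\]
Moreover, $D$ can be chosen so that $\HH$ contains a minimizer of $\err(\cdot,D)$ over all of $\Y^\X$.
\end{theorem}

For comparison, the tail bound in \cite{KP}, valid for every class and $\nu\ge12.8$, has $41.3^{-1/2}=0.155\dots$ in place of $c$ and $1/64$ in place of $1-\delta$.

\begin{remark}
A class with at most $2^d$ members has VC dimension at most $d$ automatically. Such classes cannot prove Theorem~\ref{th:low}: the standard bound $\sqrt{\ln|\HH|/(2m)}$ on their minimax EER limits the constant to $\sqrt{(\ln2)/2}=0.588\dots$. Our classes are much larger. A hypothesis is a path in a tree, and each vertex on the path labels a small random fraction of the points not yet labeled. The learner's losses add up over the levels of the tree, whereas the VC dimension is essentially that of a single level.

Random set systems of small VC dimension were used for $\varepsilon$-net lower bounds in \cite{KPW}. The tree structure is that of the generalized random energy model \cite{Der}. The statistical part of the proof is a soft-covering argument in the sense of \cite{Wyn,HV}.
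\end{remark}

Let now $P$ be a probability measure on a finite set $\Omega$, and let $P_m$ be the empirical measure of independent $Z_1,\dots,Z_m\sim P$. We write $Pg$ for $\int g\,dP$.

\begin{theorem}\label{th:up}
There is a universal constant $C$ such that, with
\[
\Gamma(\nu):=\min\Big\{\frac9{4\sqrt\nu},\ \frac{c^*}{\sqrt\nu}+\frac{C\ln(2+\nu)}{\nu^{2/3}}\Big\},
\]
the following statements hold for all $m$ and $d$.
\begin{enumerate}
\item[(i)] If $\A$ is a nonempty family of subsets of $\Omega$ with $\VC(\A)\le d$, then
\[
\E\max_{A\in\A}(P_m-P)(A)\le\Gamma(\nu).
\]
\item[(ii)] If $\VC(\HH)\le d$ and $L$ is an empirical risk minimizer, then for all $D$ and $u\ge0$,
\[
\RR_m(L,D)\le\Gamma(\nu)\qquad\text{and}\qquad \P\big(\Delta(L(Z_m^D),D)>\Gamma(\nu)+u\big)\le e^{-mu^2/2}.
\]
\item[(iii)] In Theorem~B, the constant $60$ can be replaced by $2c^*<3.54$.
\end{enumerate}
\end{theorem}

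\begin{remark}
The proof reveals, one random point at a time, whether the point belongs to the maximizing set, and it follows the martingale of posterior means. Bounds on selection bias by information appear in \cite{RZ}, and they were combined with chaining in \cite{AAV,ZTL}. The entropy of successive labels was bounded by Sauer's lemma in \cite{HKS}, and conditional variances of labels are central to \cite{Hau}. What we add is that one sequence of conditional entropies controls both the information spent and the variance that remains. Together with the orthogonality of martingale increments, this avoids the losses of covering numbers and dyadic scales.
\end{remark}

Let $m(\varepsilon,\delta,d)$ be the least $m$ such that every class of VC dimension $d$ has a learning algorithm with $\sup_D\P(\Delta(L(Z_m^D),D)>\varepsilon)\le\delta$.

\begin{corollary}\label{cor}
For each fixed $\delta\in(0,1)$, as $d\to\infty$ and $\varepsilon\downarrow0$,
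\[
\Big(\frac{32}{27}-o(1)\Big)\frac d{\varepsilon^2}\le m(\varepsilon,\delta,d)\le\big(3.123+o(1)\big)\frac d{\varepsilon^2}.
\]
\end{corollary}

In one regime our two methods give the same constant. Define $c^\UB_{m,d}(\tau)$ as in \eqref{eq:c}, but with $D$ restricted by $\err_{\min}(D)\le\tau$.

\begin{theorem}\label{th:tau}
For $\tau\in(0,1)$,
\[
\sqrt{2\tau(1-\tau)\ln\tfrac1\tau}\le\liminf_{d,\nu\to\infty}c^\UB_{m,d}(\tau)\le\limsup_{d,\nu\to\infty}c^\UB_{m,d}(\tau)\le(1+o(1))\sqrt{2\tau\ln\tfrac1\tau},
\]
where $o(1)$ refers to $\tau\downarrow0$.
\end{theorem}

The order $\sqrt{\tau\ln(1/\tau)}$ was known \cite{HLZ}; the exact factor $\sqrt2$ is what Theorem~\ref{th:tau} adds. Here it matters that learning algorithms take values in $\HH$, since improper ones can avoid the logarithm \cite{HLZ,MQZ}.

\section{Proofs}\label{proofs}

We first state two lemmas. Then we prove Theorems~\ref{th:low} and~\ref{th:up}, Theorem~\ref{th:main} together with Corollary~\ref{cor}, and Theorem~\ref{th:tau}.

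The first lemma provides the hard classes. Fix a natural $K$, a random variable $\chi$, and a real $\kappa$ such that
\[
\E\chi=0,\qquad|\chi|\le2,\qquad a:=\P(\chi\ne0)>0,\qquad0<\kappa<-\ln\P(\chi\ge0).
\]
Let $B:=\lfloor e^{\kappa d}\rfloor$ and $\X:=[d^4]$. Let $\mu$ be the uniform distribution on $\X$, and write $\ip fg:=\mu(fg)$.

A \emph{word} is a sequence $v$ of elements of $[B]$ of length $|v|\le K$, and a \emph{leaf} is a word of length $K$. We write $u\preceq v$ if $u$ is a prefix of $v$ (possibly $u=v$), and $vb$ for $v$ followed by $b\in[B]$. Suppose that a function $\chi_v$ on $\X$ is given for each nonempty word $v$. Define
\[
U_\emptyset:=\X,\qquad U_{vb}:=\{x\in U_v\colon\chi_{vb}(x)=0\},\qquad\phi_{vb}:=\chi_{vb}\one_{U_v}.
\]
The functions $\phi_u$ with $\emptyset\ne u\preceq v$ have disjoint supports and vanish on $U_v$. With $\sgn0:=1$, put
\[
h_w:=\sgn\sum_{\emptyset\ne u\preceq w}\phi_u,\qquad\HH_0:=\{h_w\colon w\text{ is a leaf}\}.
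\]

\begin{lemma}\label{lem:tree}
For all large $d$, one can choose the functions $\chi_v$, with values in the support of $\chi$, so that $\VC(\HH_0)<d$ and the following holds. For all words $v$ of length $j<K$ and all $b,b'\in[B]$, each of the numbers
\[
\ip{\phi_{vb}}1,\qquad\ip{|\phi_{vb}|}1-(1-a)^j\E|\chi|,\qquad\ip{\phi_{vb}}{\phi_{vb'}}-\one_{\{b=b'\}}(1-a)^j\E\chi^2
\]
is at most $d^{-5/4}$ in absolute value. Here $0^0:=1$.
\end{lemma}

For our lower bounds it suffices to find classes of VC dimension \emph{at most} $d$. Indeed, adjoining $k$ points of probability zero, and extending every hypothesis to them in all possible ways, raises the dimension by exactly $k$ and changes no error probability.

The second lemma is the chaining bound. Let
\[
\psi(t):=t\ln2\quad(0\le t\le2),\qquad\psi(t):=t\ln t-(t-1)\ln(t-1)\quad(t\ge2).
\]
This function is increasing, concave, and continuously differentiable. For $t\ge2$,
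\begin{equation}\label{eq:psi}
\psi(t)\le1+\ln t,\qquad 1/t\le\psi'(t)\le2/t.
\end{equation}
By Sauer's lemma \cite{Sau} and the entropy bound on binomial sums, a family of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ki\le e^{d\psi(k/d)}$ traces on $k$ points. For $\alpha,s>0$ put
\[
\Psi_{\alpha,s}(V,T):=\frac{\alpha\sqrt s}2\,V+\Big(\frac1\alpha+\frac\alpha{16\ln2}\Big)\int_0^T\frac{\psi'(t)}{\sqrt{t+s}}\,dt.
\]

\begin{lemma}\label{lem:chain}
Let $\A$ be a family of subsets of $\Omega$ with $\VC(\A)\le d$. Let $A$ be a random member of $\A$ and $G$ a random linear functional on $\mathbb R^\Omega$, with any joint law. Let $W=(W_1,\dots,W_n)$ be independent of $(A,G)$, and suppose that either
\begin{enumerate}
\item[(a)] $W_1,\dots,W_n$ are independent with law $P$, or
\item[(b)] $P$ is uniform, $n=|\Omega|$, and $W$ is a uniformly random ordering of $\Omega$.
\end{enumerate}
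For $0\le k\le n$ and $z\in\Omega$, let
\[
f_k(z):=\P\big(z\in A\mid W,\one_A(W_1),\dots,\one_A(W_k)\big),\qquad\lambda_k:=\alpha\sqrt{k+sd}.
\]
Assume that
\begin{equation}\label{eq:mgf}
\E e^{G(g)}\le e^{Pg^2/2}\quad\text{for all nonrandom $g$ with }\|g\|_\infty\le\lambda_n.
\end{equation}
Then, with $V_0:=P\big(f_0(1-f_0)\big)\le1/4$,
\[
\E G(f_n)\le\sqrt d\;\Psi_{\alpha,s}(V_0,n/d).
\]
Moreover, $\Psi_{2,7}(1/4,\infty)=c^*$.
\end{lemma}

Note that $f_0(z)=\P(z\in A)$ is nonrandom, and that $f_n=\one_A$ in case (b).

We also need an elementary fact about likelihood ratios. Suppose that $D'$ has density $1+g$ with respect to $D$, where $\|g\|_\infty\le1/2$. Let $\Lambda$ be the density of $(D')^{\otimes m}$ with respect to $D^{\otimes m}$. For $|x|\le1/2$ one has $(1+x)\ln(1+x)\le x+\frac12x^2(1+|x|)$ and $|\ln(1+x)|\le2|x|$. Hence, under $(D')^{\otimes m}$,
\begin{equation}\label{eq:LR}
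\E\ln\Lambda\le\frac m2\,(1+\|g\|_\infty)\,Dg^2,\qquad\operatorname{Var}\ln\Lambda\le6m\,Dg^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:low}]
For $a\in(0,1)$ one has $a\sum_{j\ge0}(1-a)^{j/2}=1+\sqrt{1-a}$. Since $c_*=\frac43\sqrt{2/3}$, we can fix $a\in(0,1)$, $t\in(0,\sqrt{2/3})$, and $K$ so that
\[
c_1:=\frac{2at}3\sum_{j=0}^{K-1}(1-a)^{j/2}>c.
\]
Let $\chi$ take the values $2,-1,0$ with probabilities $a/3$, $2a/3$, $1-a$. Then $\E\chi=0$, $\E|\chi|=4a/3$, and $\E\chi^2=2a$. Apply Lemma~\ref{lem:tree} with $\kappa:=2a/3<-\ln(1-2a/3)$. The resulting class $\HH_0$ does not depend on $m$.

Fix $\rho\in(at^2,\kappa)$ and put $M:=2(1-a)^{-K/2}$. Choose $\nu_0\ge4M^2$ with $at^2(1+M/\sqrt{\nu_0})<\rho$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$. They are uniform in $\nu\ge\nu_0$, in the words involved, and in $L$.

For each word $v$ define
\[
\beta_v:=\frac t{\sqrt\nu}\sum_{\emptyset\ne u\preceq v}(1-a)^{-(|u|-1)/2}\phi_u,\qquad D_v\{(x,y)\}:=\mu\{x\}\,\frac{1+y\beta_v(x)}2,\qquad Q_v:=D_v^{\otimes m}.
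\]
The summands have disjoint supports, so $\|\beta_v\|_\infty\le M/\sqrt\nu\le1/2$ and $h_w=\sgn\beta_w$ for each leaf $w$. Since $\err(h,D_w)=\frac12(1-\ip{\beta_w}h)$, the hypothesis $h_w$ minimizes the error over all of $\Y^\X$. By Lemma~\ref{lem:tree}, for every $h\in\Y^\X$,
\begin{equation}\label{eq:excess}
\sqrt\nu\,\Delta(h,D_w)=\frac{\sqrt\nu}2\,\ip{\beta_w}{h_w-h}=c_1+o(1)-\frac t2\sum_{\emptyset\ne u\preceq w}(1-a)^{-(|u|-1)/2}\ip{\phi_u}h.
\end{equation}
We show in three steps that, for a random leaf $w$, no algorithm is likely to make any of these inner products appreciably positive.

\emph{Step 1: the likelihood ratio at one level.} Fix $v$ of length $j<K$, and let
\[
\zeta_b:=\beta_{vb}-\beta_v=t\nu^{-1/2}(1-a)^{-j/2}\phi_{vb}.
\]
The function $\beta_v$ vanishes on the support of $\zeta_b$. So $D_{vb}$ has density $1+y\zeta_b(x)$ with respect to $D_v$. Lemma~\ref{lem:tree} gives
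\begin{equation}\label{eq:zeta}
m\ip{\zeta_b}{\zeta_{b'}}=2at^2d\,\one_{\{b=b'\}}+O(d^{-1/4}).
\end{equation}
Let $\Lambda_b:=dQ_{vb}/dQ_v$. By \eqref{eq:LR}, under $Q_{vb}$ the variable $\ln\Lambda_b$ has mean at most $at^2(1+M/\sqrt{\nu_0})d+o(1)$ and variance $O(d)$. Chebyshev's inequality yields
\begin{equation}\label{eq:trunc}
Q_{vb}(\Lambda_b>e^{\rho d})=o(1).
\end{equation}

\emph{Step 2: deeper levels are undetectable.} In this step, expectations are under $Q_v$. For $b\ne b'$, \eqref{eq:zeta} gives
\[
\E\Lambda_b\Lambda_{b'}=(1+\ip{\zeta_b}{\zeta_{b'}})^m\le1+o(1).
\]
Let $\bar\Lambda:=B^{-1}\sum_b\Lambda_b$ and $\tilde\Lambda:=B^{-1}\sum_b\Lambda_b\one_{\{\Lambda_b\le e^{\rho d}\}}$. By \eqref{eq:trunc}, $\E|\bar\Lambda-\tilde\Lambda|=o(1)$, and so $\E\tilde\Lambda=1-o(1)$. Separating the diagonal terms and using $\rho<\kappa$, we get
\[
\E\tilde\Lambda^2\le e^{\rho d}/B+1+o(1)=1+o(1).
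\]
Therefore $\E|\bar\Lambda-1|=o(1)$. In other words, $B^{-1}\sum_bQ_{vb}$ is within $o(1)$ of $Q_v$ in total variation. Let $\bar Q_u$ be the average of $Q_w$ over the leaves $w\succeq u$. Since $K$ is fixed, backward induction on $|u|$ gives
\begin{equation}\label{eq:TV}
\|\bar Q_u-Q_u\|_{\mathrm{TV}}=o(1)\quad\text{for all words }u.
\end{equation}

\emph{Step 3: the output misses every level.} Fix $\eta>0$. For $|v|<K$ and $h\in\Y^\X$, let
\[
J=J_v(h):=\{b\in[B]\colon\ip{\phi_{vb}}h>\eta\}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tree},
\[
\eta^2|J|^2\le\sum_{b,b'\in J}\ip{\phi_{vb}}{\phi_{vb'}}\le4|J|+d^{-5/4}|J|^2.
\]
So $|J|\le8/\eta^2$ for large $d$.

Choose a leaf $w$ uniformly at random, draw the sample from $Q_w$, and let $\hat h$ be the output of $L$. By conditioning on the internal randomness of $L$, we may assume that $\hat h$ is a function of the sample. Given $v\preceq w$, the probability that the next letter of $w$ lies in $J_v(\hat h)$ is, by \eqref{eq:TV} and \eqref{eq:trunc},
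\[
\frac1B\sum_b\bar Q_{vb}\big(b\in J_v(\hat h)\big)\le o(1)+\frac{e^{\rho d}}B\sum_bQ_v\big(b\in J_v(\hat h)\big)\le o(1)+\frac{8e^{\rho d}}{\eta^2B}=o(1).
\]
Take a union bound over the $K$ levels. With probability $1-o(1)$, we have $\ip{\phi_u}{\hat h}\le\eta$ for all nonempty $u\preceq w$. On this event \eqref{eq:excess} gives
\[
\sqrt\nu\,\Delta(\hat h,D_w)\ge c_1-KM\eta-o(1).
\]
This exceeds $c$ if $\eta<(c_1-c)/(KM)$ and $d$ is large. The probability bound holds on average over $w$, and hence for some leaf $w$. Take $D:=D_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
We begin with (iii). Take $\Omega=[n]$ and $G(g):=n^{-1/2}\sum_i\sigma_ig(i)$, and let $A$ be the set on which a maximizing $f\in\F$ equals $1$. Then \eqref{eq:mgf} holds for the uniform $P$, and $f=2\one_A-1$. Case (b) of Lemma~\ref{lem:chain}, with $(\alpha,s)=(2,7)$, gives the claim.

\emph{The bound with $c^*$ in (i).} We prove a more general statement. Let $A\in\A$ be any function of the sample, let $V_0$ be as in Lemma~\ref{lem:chain}, and let $\nu\ge1$. Then
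\begin{equation}\label{eq:general}
\sqrt\nu\,\E(P_m-P)(A)\le\Psi_{\alpha,s}(V_0,\infty)+O\big(\nu^{-1/6}\ln(2+\nu)\big),
\end{equation}
where the implied constant depends only on $\alpha$ and $s$. Taking for $A$ a maximizer and $(\alpha,s)=(2,7)$ gives the desired bound, which is trivial for $\nu<1$.

Use case (a) of Lemma~\ref{lem:chain} with
\[
n:=\lceil d\nu^{2/3}\rceil\le m,\qquad\theta:=e^{-\lambda_n/(2\sqrt m)},\qquad G(g):=\theta\sqrt m\,(P_m-P)g.
\]
If $\|g\|_\infty\le\lambda_n$ and $\tilde g:=\theta g/\sqrt m$, then
\[
\ln\E e^{G(g)}\le mP(e^{\tilde g}-1-\tilde g)\le\tfrac m2\,e^{\|\tilde g\|_\infty}P\tilde g^2\le\tfrac12Pg^2.
\]
So \eqref{eq:mgf} holds. Since $1/\theta=1+O(\nu^{-1/6})$, we obtain
\begin{equation}\label{eq:head}
\sqrt\nu\,\E(P_m-P)f_n\le\Psi_{\alpha,s}(V_0,\infty)+O(\nu^{-1/6}).
\end{equation}

It remains to replace $f_n$ by $\one_A$. Let $R$ be the maximum of $|\{i\in[m]\colon Z_i\in A'\triangle A''\}|$ over all $A',A''\in\A$ that agree at $W_1,\dots,W_n$. The function $f_n$ is a convex combination of indicators of members of $\A$ that agree with $A$ at these points. Also $\E P(\one_A-f_n)=0$. Hence
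\[
\E(P_m-P)(\one_A-f_n)\le\E R/m.
\]
We bound $R$ by the double-sample argument of \cite{VC}. The $m+n\le2m$ points $Z_i,W_j$ are independent with law $P$. So we may fix them and choose at random which $n$ of them form $W$. The symmetric differences have at most $(2e\nu)^{2d}$ traces on these points. A trace with at least $r$ points misses $W$ with probability at most $(m/(m+n))^r\le e^{-rn/(2m)}$. Thus
\[
\P(R\ge r)\le\min\{1,(2e\nu)^{2d}e^{-rn/(2m)}\}.
\]
Integration over $r>0$ gives
\[
\frac{\E R}m\le\frac2n\big(2d\ln(2e\nu)+1\big)=O\big(\nu^{-2/3}\ln(2+\nu)\big).
\]
Together with \eqref{eq:head}, this proves \eqref{eq:general}.

\emph{The bound with $9/4$ in (i).} Let $\Gamma_0:=\E\max_{A\in\A}(P_m-P)(A)\in[0,1]$. Since $9/4>\sqrt5$, we may assume $\nu\ge5$. We use a ghost sample larger than the sample itself, a device found, for example, in \cite{Cat}.

Let $Z_1,\dots,Z_{5m}\sim P$ and Bernoulli$(1/4)$ variables $\epsilon_1,\dots,\epsilon_{4m}$ be independent. Put $N:=\sum_{i\le4m}\epsilon_i$, and $\epsilon_i:=1$ for $i>4m$. Take as the sample the points $Z_i$ with the first $m$ indices $i$ for which $\epsilon_i=1$. Let $A$ maximize $P_m-P$, with ties broken by a fixed order on $\A$. Given all the $\epsilon_i$, the mean of $\one_A(Z_i)$ is $\E P(A)+\Gamma_0$ if $i$ is a sample index, and $\E P(A)$ otherwise. Therefore
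\begin{equation}\label{eq:ghost}
\E\sum_{i\le4m}(\epsilon_i-\tfrac14)\one_A(Z_i)=\tfrac34\,\Gamma_0\,\E\min(N,m).
\end{equation}

The Kearns--Saul inequality \cite{KS,BK} states that a Bernoulli$(p)$ variable $\epsilon$ with $0<p<1/2$ satisfies
\[
\ln\E e^{x(\epsilon-p)}\le\frac{(1-2p)x^2}{4\ln((1-p)/p)}\quad\text{for all real }x.
\]
For $p=1/4$ the right-hand side is $x^2/(8\ln3)$. So the functional
\[
G(g):=\sqrt{\frac{\ln3}m}\,\sum_{i\le4m}(\epsilon_i-\tfrac14)g(i)
\]
satisfies \eqref{eq:mgf} for the uniform measure on $[4m]$. Condition on $Z_1,\dots,Z_{5m}$ and apply case (b) of Lemma~\ref{lem:chain} to the random set $\{i\le4m\colon Z_i\in A\}$. This shows that \eqref{eq:ghost} is at most $\sqrt{md/\ln3}\;\Psi_{2,7}(1/4,4\nu)$.

By \eqref{eq:psi} and the inequality $t^2(t+7)\le(t+7/3)^3$, for $\nu\ge5$ we have
\[
\Psi_{2,7}(\tfrac14,4\nu)\le c^*-\Big(\frac12+\frac1{8\ln2}\Big)\frac2{\sqrt{4\nu+7/3}}\le c^*-\frac{0.64}{\sqrt\nu}\le c^*\Big(1-\frac{0.36}{\sqrt\nu}\Big).
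\]
On the other hand, de Moivre's formula for the mean deviation of a binomial variable and Stirling's bounds give
\[
m-\E\min(N,m)=\tfrac34\,m\,\P(N=m)\le\sqrt{\frac{3m}{8\pi}}\le\frac{0.36\,m}{\sqrt\nu}.
\]
The factors $1-0.36/\sqrt\nu$ cancel, and we obtain
\[
\sqrt\nu\,\Gamma_0\le\frac{4c^*}{3\sqrt{\ln3}}=2.247\ldots<\frac94.
\]

\emph{Part (ii).} Take $P:=D$ and $A_h:=\{(x,y)\colon h(x)=y\}$ for $h\in\HH$. A set shattered by the $A_h$ cannot contain both $(x,1)$ and $(x,-1)$, so this family has the same VC dimension as $\HH$. Let $h_D\in\HH$ minimize the error, and let $\hat h:=L(Z_m^D)$. Since $P_m(A_{\hat h})\ge P_m(A_{h_D})$,
\begin{equation}\label{eq:erm}
\Delta(\hat h,D)\le(P_m-P)(A_{\hat h})-(P_m-P)(A_{h_D})\le F:=\max_{h\in\HH}(P_m-P)(\one_{A_h}-\one_{A_{h_D}}).
\end{equation}
By (i), $\E F\le\Gamma(\nu)$. Changing one observation changes $F$ by at most $2/m$. The bounded differences inequality \cite{McD} then gives $\P(F>\E F+u)\le e^{-mu^2/2}$.
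\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor}]
The excess risk of a learning algorithm is nonnegative. So Theorem~\ref{th:low} gives $c^\UB_{m,d}\ge c(1-\delta)$ for large $d$ and $\nu$. Let $\delta\downarrow0$ and $c\uparrow c_*$. The upper bounds in Theorem~\ref{th:main} are contained in Theorem~\ref{th:up}(ii).

For the corollary, take $c\in(0,c_*)$ and $m:=\lfloor c^2d/\varepsilon^2\rfloor$, so that $c/\sqrt\nu\ge\varepsilon$. By Theorem~\ref{th:low}, for some class every algorithm fails with probability tending to $1$. The same holds for smaller samples, because an algorithm may discard observations. For the upper bound, fix $\eta>0$, take $m:=\lceil(c^*+2\eta)^2d/\varepsilon^2\rceil$, and use Theorem~\ref{th:up}(ii) with $u:=\eta/\sqrt\nu$. For small $\varepsilon$ the failure probability is at most $e^{-\eta^2d/2}\to0$. Finally, $(c^*)^2<3.123$.
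\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tau}]
\emph{Upper bound.} Let $\hat h$ be the output of an empirical risk minimizer, and let $A:=A_{\hat h}$. By \eqref{eq:erm}, the EER is at most $\E(P_m-P)(A)$. By Theorem~\ref{th:up}(ii),
\[
V_0\le P(1-f_0)=\E\err(\hat h,D)\le\tau+\Gamma(\nu).
\]
So \eqref{eq:general} bounds the upper limit by $\Psi_{\alpha,s}(\tau,\infty)$, for any $\alpha,s>0$. For $s\ge2$, splitting the integral at $t=s$ and using \eqref{eq:psi}, we get
\[
\int_0^\infty\frac{\psi'(t)}{\sqrt{t+s}}\,dt\le\frac{5+\ln s}{\sqrt s}.
\]
Take $\ell:=\ln(1/\tau)$, $s:=\ell^2/\tau$, and $\alpha:=\sqrt{2/\ell}$. The first term of $\Psi_{\alpha,s}(\tau,\infty)$ then equals $\sqrt{\tau\ell/2}$, and the second is at most $(1+o(1))\sqrt{\tau\ell/2}$ as $\tau\downarrow0$.

\emph{Lower bound.} Fix $p\in(0,\tau)$ and positive $t,\rho,\kappa$ with
\[
t^2p(1-p)/2<\rho<\kappa<\ln(1/p).
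\]
Apply Lemma~\ref{lem:tree} with $K=1$ and with $\chi+p$ a Bernoulli$(p)$ variable. As $d\to\infty$, the sets $S_b:=\{h_b=1\}$ satisfy $\mu(S_b)=p+o(1)$ and $\mu(S_b\cap S_{b'})=p^2+o(1)$, uniformly in $b\ne b'$.

We first equalize their sizes. Adjoin to $\X$ an ordered list of $\max_b|S_b|-\min_b|S_b|=o(d^4)$ new points, and extend each $S_b$ by an initial segment of the list so that all the sets have equal size. A shattered set contains at most one new point, so the VC dimension is now at most $d$. We keep the notation $S_b$, $h_b$, and $\mu$ for the extended sets, the corresponding hypotheses, and the uniform distribution. The two estimates above still hold, and $q:=\mu(S_b)$ does not depend on $b$.

Under $D_b$, let the label be $-1$ and let $x$ have density $1-t\nu^{-1/2}(\one_{S_b}-q)$ with respect to $\mu$. Then
\[
\err(h_{b'},D_b)=q-t\nu^{-1/2}\big(\mu(S_b\cap S_{b'})-q^2\big).
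\]
So for large $d$ we have $\err_{\min}(D_b)\le q\le\tau$, and
\[
\sqrt\nu\,\Delta(h_{b'},D_b)=tp(1-p)+o(1)\quad\text{for }b'\ne b.
\]
Let $Q_b:=D_b^{\otimes m}$, and let $Q$ be the law of the sample when $x\sim\mu$ and the label is $-1$. By \eqref{eq:LR} and Chebyshev's inequality, $Q_b(dQ_b/dQ>e^{\rho d})=o(1)$ as $d,\nu\to\infty$. Hence the output $\hat h$ of any learning algorithm satisfies
\[
\frac1B\sum_bQ_b(\hat h=h_b)\le o(1)+\frac{e^{\rho d}}B\sum_bQ(\hat h=h_b)=o(1).
\]
Thus the lower limit is at least $tp(1-p)$. Let $t^2\uparrow2\ln(1/p)/(p(1-p))$, and then let $p\uparrow\tau$.
\end{proof}

\appendix

\section{Random trees of partial classifiers: proof of Lemma~\ref{lem:tree}}\label{app:tree}

Let all the values $\chi_v(x)$ be independent copies of $\chi$. We show that the conclusions of the lemma hold with probability tending to $1$.

Each of the three numbers in the lemma is the deviation from its mean of an average of $d^4$ independent variables with values in $[-4,4]$. By Hoeffding's inequality, it exceeds $d^{-5/4}$ in absolute value with probability at most $2e^{-d^{3/2}/32}$. There are only $e^{O(d)}$ such numbers, so all the required bounds hold with probability $1-o(1)$.

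We turn to the VC dimension. Put $r:=\lceil d^{3/4}\rceil$. Given a word $v$ with $|v|<K$ and a set $S'\subseteq\X$ of size $d-r$, call $b\in[B]$ \emph{light} for $(v,S')$ if $\chi_{vb}$ is negative at no more than $r$ points of $S'$. For a fixed pair $(v,S')$, these events are independent over $b$. For large $d$, each has probability at most
\[
d^r\,\P(\chi\ge0)^{d-2r}\le e^{-\kappa d}\le1/B,
\]
because $r\ln d=o(d)$ and $\P(\chi\ge0)<e^{-\kappa}$. So the probability of at least $d^2$ light indices is at most $\binom B{d^2}B^{-d^2}\le1/(d^2)!$. The number of pairs $(v,S')$ is $e^{O(d\ln d)}$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:light}
\text{every pair $(v,S')$ has fewer than $d^2$ light indices.}
\end{equation}

Assume \eqref{eq:light}, and take any $S\subseteq\X$ with $|S|=d$. We show that $S$ is not shattered. Define \emph{admissible} and \emph{terminal} words recursively:
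\begin{itemize}
\item the empty word is admissible;
\item an admissible word $v$ is terminal if $|v|=K$ or $|S\cap U_v|<d-r$;
\item if $v$ is admissible and not terminal, then $vb$ is admissible when $\chi_{vb}$ is negative at no more than $r$ points of $S\cap U_v$.
\end{itemize}
In the last case, fix a subset $S'$ of $S\cap U_v$ of size $d-r$. If $vb$ is admissible, then $b$ is light for $(v,S')$. So by \eqref{eq:light} there are at most $(K+1)d^{2K}$ admissible words.

Terminal words have two properties. First, if $h_w$ is negative at no more than $r$ points of $S$, then $w$ has a terminal prefix. Indeed, if $vb\preceq w$, then $h_w=-1$ at every point of $U_v$ where $\chi_{vb}<0$. So the prefixes of $w$ remain admissible until a terminal one is reached.

Second, if $v$ is terminal, then all the $h_w$ with $w\succeq v$ coincide on a fixed set of at least $r$ points of $S$. They coincide on $S\setminus U_v$ in any case, and on all of $S$ if $|v|=K$.

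Now label the points of $S$ independently, giving each the label $-1$ with probability $r/(2d)\le1/2$ and the label $1$ otherwise. By Markov's inequality, more than $r$ labels are negative with probability at most $1/2$. For a given terminal $v$, the second property shows that the labeling is realized by some $h_w$ with $w\succeq v$ with probability at most
\[
\big(1-r/(2d)\big)^r\le e^{-\sqrt d/2}.
\]
By the first property, the labeling is realized by $\HH_0$ with probability at most
\[
\tfrac12+(K+1)d^{2K}e^{-\sqrt d/2},
\]
which is less than $1$ for large $d$. So some labeling of $S$ is not realized, and $\VC(\HH_0)<d$. \qed

\section{Chaining along posterior means: proof of Lemma~\ref{lem:chain}}\label{app:chain}

Write $\xi_j:=\one_A(W_j)$. Since $W$ is independent of $A$, the function $f_k$ depends only on $W_1,\dots,W_k$ and $\xi_1,\dots,\xi_k$. For each $z$, the sequence $(f_k(z))_k$ is a martingale with values in $[0,1]$. With $V_k:=\E P\big(f_k(1-f_k)\big)$, it follows that
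\begin{equation}\label{eq:orth}
\E P(f_j-f_{j-1})^2=V_{j-1}-V_j.
\end{equation}

Let $H_j$ be the conditional Shannon entropy, in nats, of $\xi_j$ given $W,\xi_1,\dots,\xi_{j-1}$. By the chain rule and Sauer's lemma,
\begin{equation}\label{eq:sauer}
I_k:=H_1+\dots+H_k\le d\,\psi(k/d).
\end{equation}
The entropy of a Bernoulli$(p)$ variable is at least $(4\ln2)\,p(1-p)$. Apply this with $p=f_{j-1}(W_j)$. Given $A,W_1,\dots,W_{j-1}$, the point $W_j$ has law $P$ in case (a). In case (b) it is uniform on the points not yet chosen, and $f_{j-1}(1-f_{j-1})$ vanishes at the points already chosen. In both cases,
\begin{equation}\label{eq:VH}
V_{j-1}\le\frac{H_j}{4\ln2}.
\end{equation}

Consider the martingale transform
\[
\Theta_k:=\sum_{j=1}^k\lambda_j(f_j-f_{j-1})=\lambda_1(f_k-f_0)+\sum_{j=2}^k(\lambda_j-\lambda_{j-1})(f_k-f_{j-1}).
\]
The second expression shows that $\|\Theta_k\|_\infty\le\lambda_k$. By \eqref{eq:orth} and the orthogonality of martingale increments,
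\[
\E P\Theta_k^2=\sum_{j=1}^k\lambda_j^2(V_{j-1}-V_j).
\]

Condition on $W$; this does not change the law of $G$. Let $\pi(x)$ be the conditional probability that $\xi:=(\xi_1,\dots,\xi_k)$ equals $x$, and let $g_x$ be the corresponding value of $\Theta_k$. By Jensen's inequality and \eqref{eq:mgf},
\[
\E\big[G(\Theta_k)-\tfrac12P\Theta_k^2+\ln\pi(\xi)\,\big|\,W\big]\le\ln\sum_{x\colon\pi(x)>0}\pi(x)\,\E\big[e^{G(g_x)-Pg_x^2/2}\,\big|\,W\big]\le0.
\]
Since $-\E\ln\pi(\xi)=I_k$, this says that all partial sums of the numbers
\[
y_j:=\lambda_j\E G(f_j-f_{j-1})-H_j-\tfrac12\lambda_j^2(V_{j-1}-V_j)
\]
are nonpositive. The weights $1/\lambda_j$ are positive and decreasing, so summation by parts gives $\sum_{j\le n}y_j/\lambda_j\le0$. Condition \eqref{eq:mgf} also implies that $G$ is centered, and so $\E G(f_0)=0$. Therefore
\begin{align*}
\E G(f_n)&\le\sum_{j=1}^n\frac{H_j}{\lambda_j}+\frac12\sum_{j=1}^n\lambda_j(V_{j-1}-V_j)\\
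&\le\frac{\lambda_0V_0}2+\sum_{j=1}^n\Big(\frac{H_j}{\lambda_j}+\frac{\lambda_j-\lambda_{j-1}}2\,V_{j-1}\Big).
\end{align*}

Let $\omega_j:=\int_{j-1}^j(t+sd)^{-1/2}\,dt$. Then $1/\lambda_j\le\omega_j/\alpha$ and $\lambda_j-\lambda_{j-1}=\alpha\omega_j/2$. By \eqref{eq:VH},
\[
\E G(f_n)\le\frac{\alpha\sqrt{sd}}2\,V_0+\Big(\frac1\alpha+\frac\alpha{16\ln2}\Big)\sum_{j=1}^n\omega_jH_j.
\]
Let $I(t)$ be the piecewise linear interpolation of $I_0=0,I_1,\dots,I_n$. By \eqref{eq:sauer} and the concavity of $\psi$, we have $I(t)\le d\,\psi(t/d)$ on $[0,n]$, with equality at $0$. The weight $(t+sd)^{-1/2}$ is positive and decreasing, so integration by parts gives
\[
\sum_{j=1}^n\omega_jH_j=\int_0^n\frac{I'(t)\,dt}{\sqrt{t+sd}}\le\int_0^n\frac{\psi'(t/d)\,dt}{\sqrt{t+sd}}=\sqrt d\int_0^{n/d}\frac{\psi'(t)\,dt}{\sqrt{t+s}}.
\]
This proves the inequality of the lemma.

Finally, $\psi''(t)=0$ for $t<2$ and $\psi''(t)=-1/(t(t-1))$ for $t>2$. Integrating by parts and substituting $x=\sqrt{t+7}$, we find
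\begin{align*}
\int_0^\infty\frac{\psi'(t)\,dt}{\sqrt{t+7}}&=\int_2^\infty\frac{2(\sqrt{t+7}-\sqrt7)}{t(t-1)}\,dt=\int_3^\infty\Big(\frac{32}{x^2-8}-\frac{28}{x^2-7}\Big)dx-2\sqrt7\ln2\\
&=4\big(\sqrt8\,\ln(3+\sqrt8)-\sqrt7\,\ln(3+\sqrt7)\big)=1.62504\dots.
\end{align*}
Hence $\Psi_{2,7}(1/4,\infty)=c^*$. \qed

\end{document}
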